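\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{lem}{Lemma}[section]
\newtheorem{thm}[lem]{Theorem}
\newtheorem{cor}[lem]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}{Definition}[section]
\newtheorem{rmk}{Remark}[section]
\newtheorem{alg}{Algorithm}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\Oo}{\mathcal{O}}
\newcommand{\Fr}{\mathrm{Fr}}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{Adaptive Control Design with Limited Model Information: How Long the Deadbeat Strategy Stays Optimal for Fully-Actuated Plants}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
If each subcontroller of a fully-actuated network is designed from its own subsystem model, linear designs cannot improve on the competitive ratio of the deadbeat strategy. Adaptive designs, in contrast, reach ratio one for the ergodic cost. We determine when the first regime gives way to the second. The plants have $N$ scalar subsystems, Gaussian noise, an arbitrary state matrix of norm at most $a$, and input gains of magnitude at least $\epsilon$. The cost is quadratic with identity weights over $T$ steps. Subcontrollers measure the whole state but not each other's inputs, and they may be nonlinear, adaptive, and randomized. For $N\ge3$ and large $a$, we prove that no strategy based on local models improves on the deadbeat ratio by a fixed margin before a time of order $N\log a$. After a time of the same order, a simple strategy has a ratio within any fixed margin of one. A side channel changes this order only if it carries on the order of $N^2\log a$ bits. For $a=\infty$ and $N\ge4$, the best ratio is exactly $1+(1-1/T)/\epsilon^2$ at every horizon, as soon as two subcontrollers each lack one subsystem model. For fixed $N\ge4$, waiting times of order $\log a$, $\sqrt{\log a}$, and $\log\log a$ all occur, depending on who lacks which model.
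\end{abstract}

\section{Introduction}
The parts of a large networked system often belong to different operators, each of whom must design a controller without seeing the models of the others. The resulting loss is measured by the competitive ratio. This is the largest factor, over a set of plants, by which the achieved cost exceeds the optimal cost with the full model.

Two very different values of this ratio are known. Langbort and Delvenne~\cite{LD} and Farokhi, Langbort, and Johansson~\cite{FLJ} studied static linear controllers for fully-actuated plants. When arbitrary interconnections are allowed, they found that the best design based on local models is the deadbeat strategy, in which each subsystem cancels whatever acts on it. Its ratio is $1+1/\epsilon^2$ if the input gains are at least $\epsilon$ in magnitude. Linear time-invariant dynamic controllers do no better~\cite{FJ11}. Farokhi and Johansson~\cite{FJ15} then admitted adaptive controllers and, building on~\cite{CK}, obtained ratio one for the ergodic cost on compact sets of plants. An ergodic cost, however, forgives every transient. Their result leaves open whether the deadbeat ratio also binds adaptive controllers on finite horizons, and for how long.

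Later work has measured transients by regret, both for one decision maker~\cite{SF,CCK,ZS} and for teams~\cite{AON,YCLG}. These results describe growth with the horizon, with constants that depend on the plant. When nothing is known about the plant, the transient can be exponential in the dimension~\cite{CH}. Closer to our mechanism, Chen and G\"und\"uz~\cite{CG} send a private target state through a known plant, and Han, Kostina, and Hassibi~\cite{HKH} send model estimates over a rate-limited link. We know of no earlier extension of the deadbeat lower bound to nonlinear adaptive controllers. The obstacle is signaling: the subcontrollers jointly know the model and can use the plant to tell it to each other.

In this paper, we prove such bounds, with matching strategies, for $N$ fully-actuated scalar subsystems with Gaussian noise, identity cost weights, and a state matrix of norm at most $a$.
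\begin{itemize}
\item For local model information, $N\ge3$, and large $a$, the best ratio over $T$ steps with $b$ bits of extra communication is governed by $(b+NT)/(N^2\log a)$. It is close to the deadbeat ratio if this number is small, and close to one if it is large (Theorem~\ref{thm:local}). Thus any fixed improvement on deadbeat takes as many bits, up to a constant factor, as describing the whole plant.
\item For fixed $N\ge4$, the time needed by adaptation is of order $\log a$ if two subcontrollers lack the same model. It is of order $\sqrt{\log a}$ if several subcontrollers lack models, no two lack the same one, and someone knows the whole plant. It is at most of order $\log\log a$ if only one subcontroller lacks information (Theorem~\ref{thm:graphs}).
\item For $a=\infty$ and $N\ge4$, the deadbeat strategy with a greedy last step is exactly optimal at every horizon whenever two subcontrollers lack some information (Corollary~\ref{cor:exact}).
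\end{itemize}

Our subcontrollers measure the state, as in~\cite{LD}. In~\cite{FJ15}, they also read each other's past inputs exactly. Since one real number can encode a whole subsystem model, exact readings would remove the design constraint in one step. We therefore exclude them. Readings of finite word length are covered by the $b$ extra bits.

Our strategies use the feedback code of Elias~\cite{El} and Schalkwijk and Kailath~\cite{SK}, as does~\cite{CG}, and one of them adapts iterative refinement~\cite{Mo}. The lower bounds start from nearly nilpotent plants, as in~\cite{LD,FLJ}. Bounding the information in a trajectory by its cost is an idea found in~\cite{Ra,ZS}. The four-cycle count in Appendix~\ref{app:two} is standard in communication complexity~\cite{BNS}. Bit lower bounds for static distributed linear systems and regression appear in~\cite{VWW}.

Section~\ref{sec:PF} sets up the problem, and Section~\ref{sec:results} contains the results. Section~\ref{sec:example} gives an example and Section~\ref{sec:conclusion} lists what remains open. The lemmas are proved in the appendices.

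\subsection{Notation}
We write $\|\cdot\|$ for the Euclidean and spectral norms and $\|\cdot\|_\Fr$ for the Frobenius norm. Row $i$ of $A$ is $A_i$, the $i$th unit vector is $e_i$, and $x_\U$ is the part of $x$ indexed by $\U$. Logarithms are natural. Differential entropy and mutual information are $h(\cdot)$ and $I(\cdot\,;\cdot)$. Positive constants $c,C$ may change from line to line and, unless stated otherwise, depend only on $\epsilon$. We write $f\asymp g$ if $cg\le f\le Cg$.

We use the following consequence of~\cite[Theorem~4.4.5]{Ve}. If $X$ has at most $n+1$ rows and columns, and its entries are independent, centered, and either standard Gaussian or bounded by one, then
\begin{equation}\label{eq:rm}
\E\|X\|^4\le Cn^2 .
\end{equation}

\section{Problem Formulation}\label{sec:PF}
\subsection{Plant Model}
The plant $P=(A,B)$ consists of $N$ scalar subsystems and evolves as
$$
x(k+1)=Ax(k)+Bu(k)+w(k),
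$$
where $x(0),w(0),w(1),\dots$ are independent standard Gaussian vectors in $\mathbb{R}^N$. Fix $\epsilon>0$. For $2\le a\le\infty$, the set of plants is
$$
\mathcal{P}_a=\{(A,B)\mid \|A\|\le a,\ B\text{ is diagonal},\ |b_{ii}|\ge\epsilon\text{ for all }i\}.
$$
We call $(A_i,b_{ii})$ \emph{row $i$} of the plant, and we put $\rho=\epsilon^{-2}$ and $\mu=\rho/(1+\rho)$.

\subsection{Adaptive Controller}
Subcontroller $i$ chooses $u_i(k)$ after seeing $x(0),\dots,x(k)$ and a shared random variable $\omega$ that is independent of the noise. With a \emph{side channel of $b$ bits}, all subcontrollers also receive a binary word $\xi(k)$ before choosing $u(k)$. The words have fixed lengths that sum to at most $b$. The word $\xi(k)$ may be any measurable function of the entire plant, $\omega$, and $x(0),\dots,x(k-1)$. This covers communication between the designers before time zero, as well as quantized readings of past inputs. A quantity is \emph{public} if it is a function of $\omega$ and of the states and words seen so far.

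\subsection{Control Design Strategy}
A design graph has an adjacency matrix $S^{\mathcal C}$, in which $s^{\mathcal C}_{ij}=1$ means that subcontroller $i$ knows row $j$. We always assume $s^{\mathcal C}_{ii}=1$. The graph is \emph{local} if $S^{\mathcal C}=I$. A subcontroller is \emph{informed} if it knows every row, and \emph{uninformed} otherwise.

A control design strategy $\Gamma$ specifies the words and gives each $u_i(k)$ as a measurable function of public quantities and the rows known to subcontroller $i$. It may depend on $T$, $a$, $\epsilon$, and the graph.

Since subcontroller $i$ knows its own row, choosing $u_i(k)$ is the same as choosing entry $i$ of $v(k)=Ax(k)+Bu(k)$. With $D=B^{-1}$ and $F=B^{-1}A$,
\begin{equation}\label{eq:v}
x(k+1)=v(k)+w(k),\qquad u(k)=Dv(k)-Fx(k).
\end{equation}
In these variables, the plant enters only through the cost. We set $v(-1)=0$ and $w(-1)=x(0)$.

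\subsection{Performance Metric}
The cost over $T$ steps is
\begin{align}
J_P&=\E\sum_{k=0}^{T-1}\big(\|x(k+1)\|^2+\|u(k)\|^2\big)\nonumber\\
&=TN+\E\sum_{k=0}^{T-1}\big(\|v(k)\|^2+\|Dv(k)-Fx(k)\|^2\big).\label{eq:cost}
\end{align}
Let $J_P^*$, or $J_P^*(T)$, be its minimum over all causal controllers designed with the full model.

\begin{defn}
The \emph{optimal competitive ratio} with a side channel of $b$ bits is
$$
r_b(T,a)=\inf_\Gamma\sup_{P\in\mathcal{P}_a}\frac{J_P(\Gamma)}{J_P^*}.
$$
For $0<\eta<\rho$, the \emph{adaptation time} $T_\eta(a)$ is the smallest $T_0$ such that $r_0(T,a)\le1+\eta$ for all $T\ge T_0$.
\end{defn}

The deadbeat strategy $\Gamma^\Delta$ uses $v(k)=0$ for $k\le T-2$. In the last step, each subcontroller minimizes its own term of~\eqref{eq:cost}. This requires only local model information. Define
$$
\sigma^2=N+\|F\|_\Fr^2,\qquad \|y\|_P^2=\frac{\|y\|^2+\|Fy\|^2}{\sigma^2},\qquad r_T^\Delta=1+\rho\Big(1-\frac1T\Big).
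$$
Here $\sigma^2$ is the cost per step of $v\equiv0$, and $\sum_i\|e_i\|_P^2=1$.

\begin{lem}\label{lem:basic}
For every plant, $J_P(\Gamma^\Delta)\le r_T^\Delta J_P^*$. Moreover, every controller satisfies
\begin{equation}\label{eq:energy}
(1+\rho)J_P\ge T\sigma^2+\sum_{k=0}^{T-2}\E\|Fv(k)\|^2 .
\end{equation}
\end{lem}
\begin{proof} See Appendix~\ref{app:basic}. \end{proof}

\section{Main Results}\label{sec:results}
Our strategies first make a model public and then act as if it were exact. The basic operation is the feedback code of~\cite{El,SK}. Suppose that each subcontroller $i$ knows a number $y_i$. To \emph{publish $y$ with $\ell$ refinements}, they apply $v=y$ and call the next state $\hat y_0$. For $t=1,\dots,\ell$, they apply $v=z_{t-1}:=2^{(t-1)/2}(\hat y_{t-1}-y)$, observe the next state $x$, and set $\hat y_t=\hat y_{t-1}-2^{-(t+1)/2}x$.

Here $z_0$ is a noise vector and $z_t=(z_{t-1}-w)/\sqrt2$, where $w$ is the current noise. Hence every $z_t$ is standard Gaussian and independent of everything before the publication. In particular,
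\begin{equation}\label{eq:publish}
\E\|z_t\|_P^2=1,\qquad \hat y_\ell-y\sim\mathcal N(0,2^{-\ell}I).
\end{equation}

Given estimates $(\hat F,\hat D)$, let $\hat v$ be the process generated by the linear state feedback that minimizes~\eqref{eq:cost} with $(\hat F,\hat D)$ in place of $(F,D)$. By~\eqref{eq:v}, this process does not depend on the true plant.

\begin{lem}\label{lem:ce}
Let $\|\hat D-D\|\le\delta$.
\begin{enumerate}
\item[(i)] If $\delta\le c$ and $\|(\hat F-F)y\|\le\delta\sigma\|y\|_P$ for all $y$, then $J_P(\hat v)\le(1+C\delta^2)J_P^*$.
\item[(ii)] If $\|\hat F-F\|\le\delta$, the costs of any process $v$ under the two models differ by a factor of at most $(1+2\delta)^2$, and $J_P(\hat v)\le(1+C\delta^2+C\delta^4)J_P^*$.
\end{enumerate}
\end{lem}
\begin{proof} See Appendix~\ref{app:ce}. \end{proof}

\begin{rmk}
Using the essential supremum over plants, as in~\cite{FJ15}, does not change $r_b(T,a)$ for finite $a$. The subcontrollers can use $\omega$ to replace $A$ by $(1-\delta)A+\delta X$ and $b_{ii}$ by $(1+\delta t_i)b_{ii}$, with $X$ uniform on the unit ball and independent $t_i$ uniform on $[0,1]$. They then generate $v$ as they would for the perturbed plant. This almost surely avoids any given null set, and by Lemma~\ref{lem:ce}(ii) the loss vanishes as $\delta\to0$.
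\end{rmk}

Consider a learning phase of $\tau<T$ steps that produces public estimates and then ends with $v(\tau-1)=0$. The state $x(\tau)$ is fresh noise, so Lemma~\ref{lem:ce} applies to the remaining steps. Let $\chi$ be the random factor that it gives. By~\eqref{eq:cost}, the learning phase costs at most $C\sigma^2\sum_{k<\tau}(1+\E\|v(k)\|_P^2)$. Using $J_P^*(T-\tau)\le J_P^*(T)$ and~\eqref{eq:energy}, we get
\begin{equation}\label{eq:twophase}
\frac{J_P}{J_P^*}\le\E\chi+\frac CT\sum_{k<\tau}\big(1+\E\|v(k)\|_P^2\big).
\end{equation}

Let $Y$ be the $N\times(N+1)$ matrix with rows $(F_i,d_{ii})$. Its rows have norm at most $\bar a=2a\max\{1,1/\epsilon\}$.

\begin{alg}[Strategy $\Gamma^*$ for the local design graph]\label{alg:1}\leavevmode
\begin{enumerate}
\item Set $\ell=\lceil\log_2(\bar a^2(1+T/N))\rceil$ and $\tau=(N+1)(\ell+1)+1$. If $\tau\ge T$, use $\Gamma^\Delta$ instead of the steps below.
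\item For $j=1,\dots,N+1$, publish with $\ell$ refinements the vector $y^{(j)}$ with entries $y^{(j)}_i=\operatorname{sign}(x_i(0))\sqrt N\,Y_{ij}/\bar a$.
\item Undo the signs and the scaling to obtain $(\hat F,\hat D)$, and apply $v=0$ once.
\item Apply the optimal feedback for $(\hat F,\hat D)$ during the remaining steps.
\end{enumerate}
\end{alg}

We now turn to lower bounds. Let $\U,\V,\Z$ be disjoint sets of $n$ indices each, and let $\Oo$ contain the remaining indices. For $0<\theta<1/2$ and $a<\infty$, let $\Phi$ be uniformly distributed on $\{\Phi\in\mathbb{R}^{n\times n}\mid\|\Phi\|\le\theta\}$. Define a random plant in $\mathcal{P}_a$ by $B=\epsilon I$ and
\begin{equation}\label{eq:hard}
\begin{aligned}
(Ax)_\U&=a\,x_\Z, & (Ax)_\Z&=\theta a\,(x_\V-\Phi x_\U),\\
(Ax)_\V&=0, & (Ax)_\Oo&=\theta a\sqrt{n/N}\,x_\Oo .
\end{aligned}
\end{equation}
With the full model, one can use
\begin{equation}\label{eq:good}
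v_\U=\mu a\,x_\Z,\qquad v_\V=\Phi v_\U,\qquad v_\Z=0,\qquad v_\Oo=0 .
\end{equation}
This feedback keeps $Av=0$. Substitution in~\eqref{eq:cost} shows that it costs at most $a^2n(\mu+C\theta^2)+N$ per step. The next lemma says that it cannot be imitated for a long time.

\begin{lem}\label{lem:lower}
Suppose that no subcontroller in $\U\cup\V$ knows a row in $\Z$. There is $c_\theta>0$, depending only on $\theta$ and $\epsilon$, with the following property. If
\begin{equation}\label{eq:budget}
b+N(T+n)\le c_\theta\,n^2\log a,
\end{equation}
then every strategy satisfies, on average over the plants~\eqref{eq:hard},
\begin{equation}\label{eq:bayes}
\E_\Phi J_P(\Gamma)\ge a^2n\big((T-1)\rho+\mu-C\theta^2T\big).
\end{equation}
Consequently, $r_b(T,a)\ge r_T^\Delta-C\theta^2$.
\end{lem}
\begin{proof} See Appendix~\ref{app:lower}. \end{proof}

These tools give the first main result.

\begin{thm}\label{thm:local}
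Let the design graph be local and let $\eta>0$. There are constants $c_\eta,C_\eta,a_0$, depending only on $\eta$ and $\epsilon$, such that the following hold for all $N\ge3$, $a_0\le a<\infty$, $T\ge1$, and $b\ge0$.
\begin{enumerate}
\item[(i)] If $b+NT\le c_\eta N^2\log a$, then $r_T^\Delta-\eta\le r_b(T,a)\le r_T^\Delta$.
\item[(ii)] If $b+NT\ge C_\eta N^2\log a$, then $r_b(T,a)\le1+\eta$.
\item[(iii)] If $T\ge2$, then
$$
c\min\Big\{1,\frac{N\log a}{T}\Big\}\le r_0(T,a)-1\le C\min\Big\{1,\frac{N\log(a+T/N)}{T}\Big\}.
$$
\end{enumerate}
The two sides of (iii) have the same order for $T\le Na$. For $0<\eta<\rho$, we have $T_\eta(a)\asymp N\log a$, with constants depending only on $\eta$ and $\epsilon$.
\end{thm}

\begin{proof}
\textsc{Item~1}: Statement (i). Take $n=\lfloor N/3\rfloor\ge N/5$, and choose $\theta$ so that the loss $C\theta^2$ in Lemma~\ref{lem:lower} is at most $\eta$. Condition~\eqref{eq:budget} holds if $c_\eta\le c_\theta/50$ and $\log a_0\ge10/c_\theta$. The upper bound is Lemma~\ref{lem:basic}.

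\textsc{Item~2}: Upper bound in (iii). Lemma~\ref{lem:basic} gives $r_0-1\le\rho$, which also covers the case $\tau\ge T$ in Algorithm~\ref{alg:1}. Let $\tau<T$. The signs of the $x_i(0)$ are independent and symmetric, so
$$
\sum_j\E\|y^{(j)}\|_P^2=\sum_i\|e_i\|_P^2\,\frac{N\|Y_i\|^2}{\bar a^2}\le N .
$$
Together with~\eqref{eq:publish}, this bounds the sum in~\eqref{eq:twophase} by $3\tau\le CN\log(a+T/N)$. The entries of $\hat Y-Y$ are independent centered Gaussians of variance $\bar a^22^{-\ell}/N$. By~\eqref{eq:rm}, $\delta=\|\hat Y-Y\|$ satisfies $\E\delta^4\le C(1+T/N)^{-2}$. Lemma~\ref{lem:ce}(ii) now gives $\E\chi\le1+CN/T$.

\textsc{Item~3}: Statement (ii). If $NT\ge\frac12C_\eta N^2\log a$ and $C_\eta$ is large, Item~2 applies. Otherwise $b\ge\frac12C_\eta N^2\log a$. Let each subcontroller round the entries of its row of $Y$, independently and without bias, to adjacent multiples of $\delta/\sqrt N$, where $\delta\le1$. A volume comparison shows that a rounded row has at most $(C\bar a/\delta)^{N+1}$ possible values. All rows therefore fit in a word $\xi(0)$ of $CN^2\log(a/\delta)$ bits. By~\eqref{eq:rm} and Lemma~\ref{lem:ce}(ii), the resulting ratio is at most $1+C\delta^2$. Choose $\delta$ small and then $C_\eta$ large.

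\textsc{Item~4}: Lower bound in (iii). Fix a sufficiently small $\theta$, depending only on $\epsilon$. Let $T_0=\lfloor c_\theta N\log a/50\rfloor$, which is as large as we wish if $a_0$ is large. For $2\le T\le T_0$, Lemma~\ref{lem:lower} gives $r_0\ge1+\rho/2-C\theta^2\ge1+\rho/4$.

For $T>T_0$, apply~\eqref{eq:bayes} to the first $T_0$ steps of a strategy. The remaining steps cost at least $J_P^*(T-T_0)$, because $x(T_0)=v(T_0-1)+w(T_0-1)$ and the optimal cost-to-go is a positive semidefinite quadratic form plus a constant. A controller with the full model can use~\eqref{eq:good} for $T_0-1$ steps, apply $v=0$ once at cost $\sigma^2\le Ca^2n$, and then continue optimally. Hence
$$
\E_\Phi\big[J_P(\Gamma)-J_P^*\big]\ge a^2n\big((T_0-1)(\rho-\mu)-C\theta^2T_0-C\big)\ge c\,a^2nT_0 .
$$
Since $J_P^*\le T\sigma^2\le CTa^2n$, some plant has ratio at least $1+cT_0/T$.

Finally, the order of $T_\eta(a)$ follows from (ii) and from (i) applied with the margin $(\rho-\eta)/2$.
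\end{proof}

For other design graphs, we fix $N$ and let $a$ grow. The next lemma shows that very little missing information already delays adaptation.

\begin{lem}\label{lem:two}
Let $N\ge4$ and $\eta>0$. There is $c=c(N,\epsilon,\eta)>0$ such that, for finite $a$, we have $r_0(T,a)\ge r_T^\Delta-\eta$ in each of the following cases.
\begin{enumerate}
\item[(i)] Subcontroller $i$ lacks row $p$, subcontroller $j\ne i$ lacks row $q\ne p$, and $T\le c\sqrt{\log a}$.
\item[(ii)] Some subcontroller knows only its own row, and $T\le c\log\log a$.
\end{enumerate}
\end{lem}
\begin{proof} See Appendix~\ref{app:two}. \end{proof}

These rates are attained by signaling with large amplitude along directions in which $A$ is nearly singular.

\begin{lem}\label{lem:fast}
Suppose that some subcontroller is informed. Suppose also that either
\begin{enumerate}
\item[(i)] only one subcontroller is uninformed, and $L=\log a$; or
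\item[(ii)] no row is unknown to two subcontrollers, and $L=\exp\sqrt{\log a}$.
\end{enumerate}
Then $r_0(T,a)\le1+C(\log L)/T+C/L^2$ for all $T$ and all sufficiently large finite $a$, where $C=C(N,\epsilon)$.
\end{lem}
\begin{proof} See Appendix~\ref{app:fast}. \end{proof}

\begin{thm}\label{thm:graphs}
Fix $N\ge4$ and $0<\eta<\rho$. The following hold for large finite $a$, with constants depending on $N$, $\epsilon$, and $\eta$.
\begin{enumerate}
\item[(i)] If some row is unknown to two subcontrollers, then $T_\eta(a)\asymp\log a$.
\item[(ii)] If there is no such row but at least two subcontrollers are uninformed, then $T_\eta(a)\ge c\sqrt{\log a}$. If, in addition, some subcontroller is informed, then $T_\eta(a)\asymp\sqrt{\log a}$.
\item[(iii)] If exactly one subcontroller is uninformed, then $T_\eta(a)\le C\log\log a$. If it knows only its own row, then $T_\eta(a)\asymp\log\log a$.
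\end{enumerate}
\end{thm}
\begin{proof}
In case (i), the row belongs to a third subsystem, so Lemma~\ref{lem:lower} applies with $n=1$. The other lower bounds come from Lemma~\ref{lem:two}. In each case, use the margin $(\rho-\eta)/2$ and the fact that $r_T^\Delta\to1+\rho$. The upper bound in (i) follows from Theorem~\ref{thm:local}, since local strategies are admissible for every design graph. The other upper bounds come from Lemma~\ref{lem:fast}.
\end{proof}

\begin{cor}\label{cor:exact}
Let $N\ge4$, and let at least two subcontrollers be uninformed. Then, for every $T\ge1$,
$$
r_0(T,\infty)=1+\frac1{\epsilon^2}\Big(1-\frac1T\Big),
$$
and $\Gamma^\Delta$ attains this value. Moreover,
$$
\lim_{T\to\infty}\lim_{a\to\infty}r_0(T,a)=1+\frac1{\epsilon^2},\qquad \lim_{a\to\infty}\lim_{T\to\infty}r_0(T,a)=1 .
$$
\end{cor}
\begin{proof}
Either Lemma~\ref{lem:lower} with $n=1$ or Lemma~\ref{lem:two}(i) applies, so $\liminf_{a\to\infty}r_0(T,a)\ge r_T^\Delta$. Also $r_0(T,a)\le r_0(T,\infty)\le r_T^\Delta$ by Lemma~\ref{lem:basic}. The last limit follows from Theorem~\ref{thm:local}(iii).
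\end{proof}

The values found in~\cite{LD,FLJ} and in~\cite{FJ15} are thus the two iterated limits of one quantity, optimized over one class of controllers.

\section{Example}\label{sec:example}
For $N=3$ and $\epsilon=1$, the plant~\eqref{eq:hard} is
\begin{align*}
x_1(k+1)&=a\,x_3(k)+u_1(k)+w_1(k),\\
x_2(k+1)&=u_2(k)+w_2(k),\\
x_3(k+1)&=\theta a\,(x_2(k)-\Phi x_1(k))+u_3(k)+w_3(k),
\end{align*}
where only the third subcontroller knows $\Phi\in[-\theta,\theta]$. Deadbeat control costs $\sigma^2=3+a^2+\theta^2a^2(1+\Phi^2)$ per step.

Suppose instead that the first subcontroller cancels only half of the term $ax_3$, and that the second keeps the third subsystem balanced using an estimate $\hat\Phi$. That is, $v_1=ax_3/2$, $v_2=\hat\Phi v_1$, and $v_3=0$. Each step after the first then costs
$$
\sigma^2-\frac{a^2}{2}(1-\hat\Phi^2)+\frac{\theta^2a^4}{4}(\hat\Phi-\Phi)^2 .
$$
For small $\theta$, large $a$, and $\hat\Phi=\Phi$, this is about half of $\sigma^2$. There is no gain at all unless $|\hat\Phi-\Phi|<\sqrt2/(\theta a)$, which takes about $\log_2a$ bits to achieve. These bits must pass through $x_3$, where a signal of unit power already costs on the order of $a^2$. This is the source of the factor $\log a$.

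Now take $N=4$, let the plant range over $\mathcal{P}_a$, and delete two edges from the complete design graph. Theorem~\ref{thm:graphs} gives three different answers.
\begin{center}
\begin{tabular}{ll}
\hline
Missing information & Adaptation time\\
\hline
Subcontrollers 1 and 2 both lack row 3 & $\asymp\log a$\\
Subcontroller 1 lacks row 3, and 2 lacks row 4 & $\asymp\sqrt{\log a}$\\
Subcontroller 1 lacks rows 3 and 4 & $\le C\log\log a$\\
\hline
\end{tabular}
\end{center}

\section{Conclusion}\label{sec:conclusion}
For fully-actuated scalar subsystems with strong interconnections, the deadbeat ratio binds all controllers, including adaptive ones, until enough model information has moved through the network. With local models, this takes on the order of $N\log a$ steps or $N^2\log a$ bits.

Three gaps remain. The bounds in Theorem~\ref{thm:local}(iii) do not match when $T/N$ grows faster than every power of $a$. If the missing edges of the design graph form a permutation, no subcontroller is informed, and we only place the adaptation time between the orders $\sqrt{\log a}$ and $\log a$. If a single uninformed subcontroller knows several rows, we have only an upper bound. Sparse plant graphs and under-actuated subsystems are natural topics for further study.

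\begin{thebibliography}{99}
\bibitem{LD} C.~Langbort and J.-C.~Delvenne, ``Distributed design methods for linear quadratic control and their limitations,'' \emph{IEEE Trans. Automatic Control}, vol.~55, 2010.
\bibitem{FLJ} F.~Farokhi, C.~Langbort, and K.~H.~Johansson, ``Optimal structured static state-feedback control design with limited model information for fully-actuated systems,'' \emph{Automatica}, vol.~49, 2013.
\bibitem{FJ11} F.~Farokhi and K.~H.~Johansson, ``Dynamic control design based on limited model information,'' in \emph{Proc. Allerton Conference}, 2011.
\bibitem{FJ15} F.~Farokhi and K.~H.~Johansson, ``Adaptive control design under structured model information limitation: A cost-biased maximum-likelihood approach,'' \emph{Systems \& Control Letters}, vol.~75, pp.~8--13, 2015. arXiv:1208.2322.
\bibitem{CK} M.~C.~Campi and P.~R.~Kumar, ``Adaptive linear quadratic Gaussian control: The cost-biased approach revisited,'' \emph{SIAM J. Control Optim.}, vol.~36, 1998.
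\bibitem{SF} M.~Simchowitz and D.~Foster, ``Naive exploration is optimal for online LQR,'' in \emph{Proc. ICML}, 2020.
\bibitem{CCK} A.~Cassel, A.~Cohen, and T.~Koren, ``Logarithmic regret for learning linear quadratic regulators efficiently,'' in \emph{Proc. ICML}, 2020.
\bibitem{ZS} I.~Ziemann and H.~Sandberg, ``Regret lower bounds for learning linear quadratic Gaussian systems,'' arXiv:2201.01680.
\bibitem{AON} S.~M.~Asghari, Y.~Ouyang, and A.~Nayyar, ``Regret bounds for decentralized learning in cooperative multi-agent dynamical systems,'' arXiv:2001.10122.
\bibitem{YCLG} L.~Ye, M.~Chi, R.~Liao, and V.~Gupta, ``Learning decentralized linear quadratic regulators with $\sqrt T$ regret,'' arXiv:2210.08886.
\bibitem{CH} X.~Chen and E.~Hazan, ``Black-box control for linear dynamical systems,'' in \emph{Proc. COLT}, 2021.
\bibitem{CG} G.~Chen and D.~G\"und\"uz, ``The control plant as a communication channel: Implicit communication for decentralized LQG control,'' arXiv:2605.01903.
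\bibitem{HKH} B.~Han, V.~Kostina, and B.~Hassibi, ``Quantized online LQR,'' arXiv:2604.11930.
\bibitem{El} P.~Elias, ``Channel capacity without coding,'' \emph{MIT RLE Quarterly Progress Report}, 1956.
\bibitem{SK} J.~P.~M.~Schalkwijk and T.~Kailath, ``A coding scheme for additive noise channels with feedback, Part~I,'' \emph{IEEE Trans. Information Theory}, vol.~12, 1966.
\bibitem{Mo} C.~B.~Moler, ``Iterative refinement in floating point,'' \emph{J. ACM}, vol.~14, 1967.
\bibitem{Ra} M.~Raginsky, ``Divergence-based characterization of fundamental limitations of adaptive dynamical systems,'' in \emph{Proc. Allerton Conference}, 2010.
\bibitem{BNS} L.~Babai, N.~Nisan, and M.~Szegedy, ``Multiparty protocols, pseudorandom generators for logspace, and time-space trade-offs,'' \emph{J. Comput. System Sci.}, vol.~45, 1992.
\bibitem{VWW} S.~Vempala, R.~Wang, and D.~P.~Woodruff, ``The communication complexity of optimization,'' in \emph{Proc. SODA}, 2020.
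\bibitem{Ve} R.~Vershynin, \emph{High-Dimensional Probability}. Cambridge University Press, 2018.
\end{thebibliography}

\appendix

\section{Proof of Lemma~\ref{lem:basic}}\label{app:basic}
For scalars, $\min_v[v^2+(dv-f)^2]=f^2/(1+d^2)$. We also have $d_{ii}^2\le\rho$ and $\E(F_ix(k))^2=\|F_i\|^2+\E(F_iv(k-1))^2$. Put
$$
\sigma_0^2=N+\sum_i\frac{\|F_i\|^2}{1+d_{ii}^2}\ge\frac{\sigma^2}{1+\rho}.
$$
Step $k$ of any controller then costs at least $\sigma_0^2+\E\|Fv(k-1)\|^2/(1+\rho)$. This proves~\eqref{eq:energy} and $J_P^*\ge T\sigma_0^2$. Finally, $J_P(\Gamma^\Delta)=(T-1)\sigma^2+\sigma_0^2\le r_T^\Delta T\sigma_0^2$.

\section{Proof of Lemma~\ref{lem:ce}}\label{app:ce}
Consider pairs $y=(t,v)$, where $t\in\mathbb{R}$ and each $v(k)$ is a square-integrable function of $w(-1),\dots,w(k-1)$. Put $x(k)=v(k-1)+t\,w(k-1)$ and
$$
q(y)=t^2TN+\E\sum_{k<T}\big(\|v(k)\|^2+\|Dv(k)-Fx(k)\|^2\big).
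$$
Define $\hat q$ in the same way from $(\hat F,\hat D)$. These are positive definite quadratic forms, and $q(1,v)=J_P(v)$. Both $\sum_{k<T}\E\|v(k)\|^2$ and $\sum_{k<T}\E\|x(k)\|^2$ are at most $\min\{q,\hat q\}$. Moreover, $\sum_{k<T}\E\|Fx(k)\|^2\le(1+\rho)q$.

Under the hypothesis of (i), the triangle inequality gives $|\sqrt{\hat q}-\sqrt q|\le C\delta\sqrt q$. Hence $|\hat q-q|\le C\delta q$, and the associated inner products satisfy
$$
|\langle y,z\rangle_q-\langle y,z\rangle_{\hat q}|\le C\delta\sqrt{q(y)q(z)}.
$$
Let $y^*$ and $\hat y$ minimize $q$ and $\hat q$ subject to $t=1$, and let $z=\hat y-y^*$. Optimality gives $\langle y^*,z\rangle_q=\langle\hat y,z\rangle_{\hat q}=0$. Thus $q(z)=\langle\hat y,z\rangle_q\le C\delta\sqrt{q(\hat y)q(z)}$, and so
$$
q(\hat y)-q(y^*)=q(z)\le C\delta^2q(\hat y).
$$
This proves (i).

Under the hypothesis of (ii), $|\sqrt{\hat q}-\sqrt q|\le2\delta\min\{\sqrt q,\sqrt{\hat q}\}$. This is the first claim, and it implies $q(\hat y)\le(1+2\delta)^4q(y^*)$. Use this bound for $\delta>c$ and use (i) for $\delta\le c$.

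\section{Proof of Lemma~\ref{lem:lower}}\label{app:lower}
All expectations include the average over $\Phi$. Since $B=\epsilon I$, row $i$ contributes $v_i^2+\rho(v_i-A_ix)^2\ge\mu(A_ix)^2$ to each step of~\eqref{eq:cost}. We may assume $\E J_P\le\rho a^2nT$, since otherwise~\eqref{eq:bayes} holds. Then~\eqref{eq:energy} bounds the power $p_k=\E(\|v_\Z(k)\|^2+\|v_\Oo(k)\|^2)$ of the subcontrollers that may know $\Phi$:
\begin{equation}\label{eq:power}
\sum_{k=0}^{T-2}p_k\le(1+\rho)TN/\theta^2 .
\end{equation}
Keep the rows in $\U$ at all times and the rows in $\Z$ at times $1,\dots,T-1$. This gives $\E J_P\ge\mu a^2n+\sum_{k\le T-2}j_k$, where
$$
j_k=\E\big[\|v_\U\|^2+\rho\|v_\U-ax_\Z\|^2+\mu\theta^2a^2\|v_\V-\Phi v_\U\|^2\big]
$$
and all signals are evaluated at time $k$.

\textsc{Step~1}: Resampling the last noise. Fix $k\le T-2$ and let $m=\lceil n/\theta^4\rceil$. Replace $x(k)$ by $m$ versions $x^{(l)}=v(k-1)+w^{(l)}$, with independent standard Gaussian $w^{(l)}$. Let $v^{(l)}$ be the response of the strategy to $x^{(l)}$. Since $\xi(k)$ does not depend on $x(k)$, each triple $(\Phi,x^{(l)},v^{(l)})$ has the law of $(\Phi,x(k),v(k))$. So $j_k$ is also the average of the corresponding $m$ expectations.

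Let $\mathcal D$ consist of $\omega$, the words up to time $k$, the states before time $k$, and all the $x^{(l)}$. Put
$$
\bar\Phi=\E[\Phi\mid\mathcal D],\qquad \Sigma=\E[(\Phi-\bar\Phi)^\top(\Phi-\bar\Phi)\mid\mathcal D]\le\theta^2I .
$$
The vectors $v^{(l)}_\U$ and $v^{(l)}_\V$ are functions of $\mathcal D$. Therefore
$$
\E\big[\|v^{(l)}_\V-\Phi v^{(l)}_\U\|^2\mid\mathcal D\big]\ge v_\U^{(l)\top}\Sigma\,v^{(l)}_\U .
$$
Minimizing over each $v^{(l)}_\U$ gives $j_k\ge a^2\E\tr(QS)$, where
$$
Q=\rho I-\rho^2\big((1+\rho)I+\mu\theta^2a^2\Sigma\big)^{-1},\qquad S=\frac1m\sum_lx_\Z^{(l)}x_\Z^{(l)\top}.
$$
Note that $0\le Q\le\rho I$. Let $\bar w$ and $W$ be the averages of $w^{(l)}_\Z$ and of $w^{(l)}_\Z w^{(l)\top}_\Z$. Then $S\ge W-\bar w\bar w^\top$, and so
$$
\tr(QS)\ge\tr Q-\rho\sqrt n\,\|W-I\|_\Fr-\rho\|\bar w\|^2 .
$$
We have $\E\|W-I\|_\Fr^2=n(n+1)/m$ and $\E\|\bar w\|^2=n/m$. Let $\nu_k$ be the number of eigenvalues of $\Sigma$ below $\theta^2/a$. We obtain
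\begin{equation}\label{eq:jk}
j_k\ge a^2\Big(\rho n-C\theta^2n-\rho^2\,\E\nu_k-\frac{\rho^2n}{\mu\theta^4a}\Big).
\end{equation}

\textsc{Step~2}: Information. Mutual information is at most the expected relative entropy of the law of $\mathcal D$ given $\Phi$ with respect to any law that does not depend on $\Phi$. Take the law in which the words are uniform, $v_\U$ and $v_\V$ follow the strategy, and $v_\Z$ and $v_\Oo$ are zero. With $p_{-1}=0$, the chain rule gives
$$
I_k:=I(\Phi;\mathcal D)\le b\log2+\frac12\sum_{t\le k-2}p_t+\frac m2\,p_{k-1}.
$$
By~\eqref{eq:power} and~\eqref{eq:budget}, $\sum_{k\le T-2}I_k\le C\theta^{-6}c_\theta\,Tn^2\log a$.

\textsc{Step~3}: Entropy. By~\eqref{eq:rm}, at least half of the cube $[-1,1]^{n\times n}$ has norm at most $C\sqrt n$. Hence $h(\Phi)\ge n^2\log(c\theta/\sqrt n)$. The matrix $\Sigma$ is the sum of the conditional covariances of the $n$ rows of $\Phi$. The Gaussian entropy bound and the concavity of $\log\det$ give
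$$
h(\Phi)-I_k=h(\Phi\mid\mathcal D)\le\frac n2\,\E\log\det(2\pi e\,\Sigma/n).
$$
In terms of the eigenvalues $\lambda_i$ of $\Sigma$, this reads $\E\sum_i\log(\theta^2/\lambda_i)\le Cn+2I_k/n$. Every term of the sum is nonnegative, so
$$
\E\nu_k\le\frac{Cn+2I_k/n}{\log a}.
$$

Condition~\eqref{eq:budget} implies $\log a\ge1/c_\theta$ and $N\le c_\theta n\log a$. For small enough $c_\theta$, we therefore have $\sum_k\E\nu_k\le\theta^2nT$, $\mu\theta^4a\ge\theta^{-2}$, and $N\le\theta^2a^2n$. Summing~\eqref{eq:jk} proves~\eqref{eq:bayes}. The feedback~\eqref{eq:good} gives $J_P^*\le Ta^2n(\mu+C\theta^2)$ for every $\Phi$. The last claim follows because $((T-1)\rho+\mu)/(T\mu)=r_T^\Delta$.

\section{Proof of Lemma~\ref{lem:two}}\label{app:two}
The case $T=1$ is trivial. Fix a small $\theta\le1/10$. Constants in this appendix may depend on $N$, $\epsilon$, and $\theta$. Taking $c$ small forces $a$ to be large.

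\textsc{Step~1}: A common reduction. Both parts use plants with $B=\epsilon I$ and
$$
A=g\,(e_je_z^\top+\theta W),\qquad \sqrt a\le g\le a/2 .
$$
Here $\|W\|\le2$, one row of $W$ is $e_z^\top$, and the kernel of $W$ is spanned by a vector $\kappa$ with $\kappa_j=1$ and $\|\kappa-e_j\|\le4\theta$. The matrices $A$ and $W$ have the same row space, and hence the same kernel. The feedback $v=\mu g\,x_z\kappa$ keeps $Av=0$ and $v_z=0$. It shows that $J_P^*\le Tg^2(\mu+o(1))$, where $o(1)$ vanishes, uniformly in $T$, as $\theta\to0$ and $a\to\infty$.

We may assume that the strategy has ratio at most $1+\rho$. Put $s_k=v_j(k)$ and $d_k=v(k)-s_k\kappa$. In the compact families used below, $\|d_k\|\le C\|Av(k)\|/g$. Thus~\eqref{eq:cost} and~\eqref{eq:energy} give
\begin{equation}\label{eq:dev}
\E\sum_{k\le T-2}\|d_k\|^2\le CT,\qquad \E\sum_{k\le T-2}\|v(k)\|^2\le CTg^2 .
\end{equation}
It suffices to find a plant in the family for which
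\begin{equation}\label{eq:small}
\Prob\Big\{\max_{k\le T-2}|s_k|>\theta g\Big\}\le2\theta .
\end{equation}
Indeed, given $v(k-1)$, the variable $A_jx(k)$ is Gaussian with standard deviation at least $(1-2\theta)g$. With $\zeta$ standard Gaussian,~\eqref{eq:small} implies, for $k\le T-2$ and $t\ge0$,
$$
\Prob\{|s_k-A_jx(k)|>tg\}\ge\Prob\{(1-2\theta)|\zeta|>t+\theta\}-2\theta .
$$
Integrating the positive part of the right-hand side against $2t\,\mathrm{d}t$ gives $\E(s_k-A_jx(k))^2\ge(1-o(1))g^2$. Row $j$ alone then costs at least $(1-o(1))g^2((T-1)\rho+\mu)$, which proves the lemma.

\textsc{Step~2}: The family for part (i). Choose distinct indices $h,z\notin\{i,j\}$. Let $g=a/2$, and let $\alpha,\beta,\gamma$ be independent and uniform on $[\theta,2\theta]$. Rows $p$ and $q$ of $W$ are given by
$$
W_px=x_h-\alpha x_j,\qquad W_qx=x_i-\beta x_h-\gamma x_j .
$$
The other rows are the $e_l^\top$ with $l\notin\{i,j,h\}$, and one zero row. Write $\phi=(\beta,\gamma)$. Then
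$$
\kappa=e_j+\alpha e_h+\lambda e_i,\qquad \lambda=\lambda(\alpha,\phi)=\alpha\beta+\gamma\in[\theta,1].
$$
Given the public data, $v_j$ depends only on $\alpha$, and $v_i$ depends only on $\phi$.

By~\eqref{eq:dev}, there is a constant $K\ge1$ such that $\sum_{k\le T-2}(\|d_k\|^2+\|w(k)\|^2)\le KT$ with probability at least $1-\theta$. Put $m=\sqrt{KT}$ and $S_k=\max\{1,|s_0|,\dots,|s_{k-1}|\}$. For $k\le T-2$, $S\in\{1,2,4,\dots\}$, and $R\ge m$, let $\mathcal E$ be the event
$$
\sum_{t\le k}\|d_t\|^2+\sum_{t<k}\|w(t)\|^2\le m^2,\qquad S/2<S_k\le S,\qquad |s_k|\ge RS .
$$
Steps~3 and~4 show that
\begin{equation}\label{eq:jump}
\Prob\{\mathcal E\}\le e^{CT}R^{-1/32}.
\end{equation}
Take $R=e^{\Lambda T}$ with a large constant $\Lambda$. There are at most $C\Lambda T^3$ pairs $(k,S)$ with $S\le2(2R)^T$, so the union of their events has probability at most $\theta$. With probability at least $1-2\theta$, induction then gives $S_{k+1}\le2RS_k$ for all $k\le T-2$. Hence $S_{T-1}\le(2R)^T\le e^{2\Lambda T^2}$, which is at most $\theta g$ when $T\le c\sqrt{\log a}$. This proves~\eqref{eq:small} on average over the parameters, and hence for some plant.

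\textsc{Step~3}: The posterior density is not too large. Condition on $\omega$ and $x(0)$, and let $H=(x(1),\dots,x(k))$. The event $\mathcal E$ is a condition on $(\alpha,\phi,H)$. Write $f$ for the densities of $H$, and note that $f(H\mid\alpha,\phi)\le1$.

We define two reference densities, in which $x(t+1)$ is a given mean plus standard Gaussian noise. For $f_1(H\mid\alpha)$, draw $\lambda'$ uniformly from a $1/S$-net of $[0,1]$ and use the mean $v_j(t)(e_j+\alpha e_h+\lambda'e_i)$. For $f_2(H\mid\phi)$, draw $\alpha'$ uniformly from a $1/S$-net of $[\theta,2\theta]$ and use the mean $v_i(t)\kappa(\alpha',\phi)/\lambda(\alpha',\phi)$. Each net has at most $2S$ points. On $\mathcal E$, the net point nearest the true value gives a mean within $C(1+\|d_t\|+\|w(t)\|)$ of $x(t+1)$ for every $t<k$. Therefore $f_1,f_2\ge e^{-CT}/S$ on $\mathcal E$.

Each of the three ratios
$$
\frac{f_1(H\mid\alpha)}{f(H\mid\alpha)},\qquad \frac{f_2(H\mid\phi)}{f(H\mid\phi)},\qquad \frac{f(H\mid\alpha)f(H\mid\phi)}{f(H\mid\alpha,\phi)f(H)}
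$$
has expectation one. For the last, this uses the independence of $\alpha$ and $\phi$. Outside an event of probability at most $3R^{-1/32}$, their product $\Pi$ is at most $R^{3/32}$. On the rest of $\mathcal E$,
\begin{equation}\label{eq:post}
\frac{f(H\mid\alpha,\phi)}{f(H)}=\Pi\,\frac{f(H\mid\alpha,\phi)^2}{f_1f_2}\le R^{3/32}S^2e^{CT}.
\end{equation}

\textsc{Step~4}: Few parameters allow a jump. Fix $H$, and let $\mathcal E_H$ be the set of $(\alpha,\phi)$ for which $\mathcal E$ holds. On this set, each of $\alpha$ and $\lambda$ varies by at most $\delta=32m/S$. This is trivial if $S<8m$. Otherwise, $\|x(t+1)-s_t\kappa\|\le2m$ for all $t<k$. The state $x$ in $H$ with the largest $|x_j|$ thus satisfies $|x_j|\ge S/4$, $|x_h-\alpha x_j|\le4m$, and $|x_i-\lambda x_j|\le4m$, which proves the assertion.

Fix a point of $\mathcal E_H$, if there is one, with values $\alpha_0$ and $\lambda_0$. Replace the coordinate $\gamma$ by $\psi=\alpha_0\beta+\gamma$, which preserves volume. Then $\mathcal E_H$ lies in the box
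$$
|\alpha-\alpha_0|\le\delta,\qquad \beta\in[\theta,2\theta],\qquad |\psi-\lambda_0|\le2\delta .
$$
Let $\varrho$ be the fraction of the box that $\mathcal E_H$ occupies. Draw $(\alpha,\phi)$ and $(\alpha',\phi')$ independently and uniformly from the box. Two applications of the Cauchy--Schwarz inequality show that all four of $(\alpha,\phi)$, $(\alpha,\phi')$, $(\alpha',\phi)$, $(\alpha',\phi')$ lie in $\mathcal E_H$ with probability at least $\varrho^4$.

At each point of $\mathcal E_H$, we have $|v_i(k)/v_j(k)-\lambda|\le m/(RS)\le1$. The four values of $v_i(k)/v_j(k)$ form a singular $2\times2$ matrix, because the numerator depends only on $\phi$ and the denominator only on $\alpha$. The determinant of the four values of $\lambda$ is therefore small:
$$
|\alpha-\alpha'|\,|\beta\psi'-\beta'\psi|=|\alpha-\alpha'|\,|\beta\gamma'-\beta'\gamma|\le C\delta/R .
$$
So either $|\alpha-\alpha'|\le\delta R^{-1/2}$, or $|\beta\psi'-\beta'\psi|\le CR^{-1/2}$ with $\psi'\ge\theta$. Each alternative has probability at most $CR^{-1/2}$. Thus $\varrho\le CR^{-1/8}$, and $\mathcal E_H$ has volume at most $CR^{-1/8}T/S^2$. Multiply this by the bound~\eqref{eq:post} and the prior density $\theta^{-3}$, and integrate against $f(H)$. Adding the exceptional probability from Step~3 gives~\eqref{eq:jump}.

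\textsc{Step~5}: Part (ii). Let subcontroller $i$ know only its own row, and choose distinct $j,z\ne i$. Row $i$ of $W$ is zero. The other rows are $e_i^\top-\theta e_j^\top$ and the $e_l^\top$ with $l\notin\{i,j\}$, so that $\kappa=e_j+\theta e_i$. Let $g$ be uniform on the numbers $\sqrt a\,(\log a)^t\le a/2$, $t=0,1,\dots$. For large $a$, there are at least $\sqrt{\log a}$ of them.

The inputs $v_i(k)$, $k\le T-2$, are functions of $\mathcal D=(\omega,x(0),\dots,x(T-2))$ alone, and $\|v(k)-v_i(k)\kappa/\theta\|\le C\|d_k\|$. Comparison with the law whose means are $v_i(k)\kappa/\theta$ gives $I(g;\mathcal D)\le CT$ by~\eqref{eq:dev}. Again by~\eqref{eq:dev}, outside an event of probability $\theta$, the inequality $\max_{k\le T-2}|s_k|>\theta g$ implies
$$
\theta^2g/2\le\max_{k\le T-2}|v_i(k)|\le C\sqrt T\,g .
$$
These intervals are disjoint for different values of $g$, so in this case $\mathcal D$ identifies $g$. By Fano's inequality, that happens with probability at most $CT/\log\log a\le\theta$. This proves~\eqref{eq:small} for some $g$.

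\section{Proof of Lemma~\ref{lem:fast}}\label{app:fast}
Constants in this appendix depend on $N$ and $\epsilon$. We construct a learning phase and pad it with steps $v=0$ to a fixed length $\tau\le C\log L$. If $\tau\ge T$, the claim follows from Lemma~\ref{lem:basic}.

\textsc{Step~1}: Conventions. Call the phase \emph{regular} if all noise vectors before its last step, and all normalized publication errors $z_t$, have norm at most $L$. Since $L\ge\log a$, this fails with probability at most $C\tau^2e^{-L^2/4}\le a^{-20}$.

During the phase, each subcontroller clips $v_i$ to $[-a^2,a^2]$, and undefined operations return zero. Final estimates of norm above $a^2$ are replaced by zero. These safeguards are inactive in a regular phase. With them, Lemma~\ref{lem:ce}(ii) gives $\chi\le Ca^8$, so irregular phases add at most $Ca^{-12}\le C/L^2$ to~\eqref{eq:twophase}. From now on the phase is regular. Apart from refinements, which are covered by~\eqref{eq:publish}, every signal used below has $\|v\|_P\le C$.

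For any fixed $d$, an informed subcontroller $i$ can \emph{announce} a number of magnitude at most $L^d$, to within $L^{-d}$, in $O(\log L)$ steps. It scales the number to $t\in[-1,1]$ and publishes $te_i$. By announcing a logarithm, it can also convey a number in $[a^{-2},a^2]$ to within a factor of two. We make only a bounded number of announcements.

\textsc{Step~2}: Reduction to finding a basis. First announce $\sigma$, to obtain a public $\hat\sigma\in[\sigma,4\sigma]$. Put
$$
M=\frac1{\hat\sigma}\begin{bmatrix}I\\F\end{bmatrix}.
$$
Its singular values satisfy $1\ge s_1\ge\dots\ge s_N\ge a^{-2}$, and $\|v\|_P\le4\|Mv\|$.

It suffices to find a public $N\times N$ matrix $V$ such that the singular values of $MV$ lie in $[L^{-d},3]$ for a constant $d$. Given $V$, announce $D$ and $FV/\hat\sigma$ to within $L^{-d-1}$. Multiplying the second estimate by $\hat\sigma V^{-1}$ gives $\hat F$ with
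$$
\|(\hat F-F)y\|\le\hat\sigma L^{-d-1}\|V^{-1}y\|\le L^{-1}\hat\sigma\|My\|=L^{-1}\sigma\|y\|_P .
$$
Lemma~\ref{lem:ce}(i) and~\eqref{eq:twophase} then prove the lemma.

\textsc{Step~3}: Case (i). Let subcontroller~1 be the uninformed one. The others compute the lower triangular Cholesky factor $V_0$ with $V_0V_0^\top=(M^\top M)^{-1}$. The columns of $MV_0$ are orthonormal, and the first row of $V_0$ is $(\nu,0,\dots,0)$ with $1\le\nu\le a^2$. Announce $\nu$ to within a factor of two, call the estimate $\hat\nu$, and multiply the first column of $V_0$ by $\hat\nu/\nu$. Every subcontroller now knows its own row of this matrix, so its columns can be published to within $1/L$. For the public estimate $V$, the singular values of $MV$ lie in $[1/4,3]$.

\textsc{Step~4}: Carriers in case (ii). Partition the rows of $M$ to write $M=\sum_jM^{(j)}$, where $M^{(j)}$ keeps one class of rows, is zero elsewhere, and is known to every subcontroller except possibly $j$. A \emph{carrier for $j$} is a public vector $z$ with $z_j=0$ and $\|Mz\|\le2$. If $t\in[-1,1]$ is a function of $M^{(j)}$ and public data, the subcontrollers can apply $v=tz$. One such step makes $t$ public to within $L/\|z\|$. An informed subcontroller announces which of the cases below holds. If $s_N\ge L^{-14}$, we take $V=I$, so assume $s_N<L^{-14}$.

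\textsc{Step~5}: Case (ii) with $s_{N-1}\le L^{-2}$. For each $j$, the span of the last two right singular vectors contains a unit vector whose entry $j$ is zero. Announce its other entries with total error at most $L^{-3}$, and multiply by $L^2$. This gives a carrier for $j$ of length at least $L^2/2$.

Start from $V=I$. As long as $\|MV\|\le1$, the carriers produce in $2N^2$ steps a public $X$ with $\|X-MV\|\le\delta:=3N/L$. Replace $V$ by
$$
V'=\tfrac12V(X^\top X+\delta^2I)^{-1/2}.
$$
For a unit vector $y$, put $y'=2(X^\top X+\delta^2I)^{1/2}y$ and $t=\|MVy\|$. Since $\big|t-\|Xy\|\big|\le\delta$,
$$
\frac{\|MV'y'\|}{\|y'\|}=\frac{t}{2\sqrt{\|Xy\|^2+\delta^2}}\in\Big[\tfrac15\min\{1,t/\delta\},\,1\Big].
$$
Each round therefore preserves $\|MV\|\le1$, and it multiplies the smallest singular value by at least $1/(5\delta)$ until that value reaches $1/5$. This takes $O(\log a/\log L)=O(\log L)$ rounds.

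\textsc{Step~6}: Case (ii) with $s_{N-1}>L^{-2}$. Let $M^+$ be the pseudoinverse of $M$ with the last singular value omitted, so that $\|M^+\|\le L^2$. Announce $M^+$ to within $L^{-3}$ and $s_N$ to within a factor of two. Call the estimates $Z$ and $\hat s$. Also announce the last right singular vector to within $L^{-14}$, and multiply the estimate by $2L^{13}$. This gives a public $y$ with
\begin{equation}\label{eq:inv}
\|My\|\le1,\qquad \|y\|\ge L^{13}.
\end{equation}

While $\hat s\|y\|\le L^{-3}$, we lengthen $y$ as follows. Put $f^{(j)}=ZM^{(j)}y$, so that $\|f^{(j)}\|\le2L^2$. Since $y-M^+My$ is the projection of $y$ onto the last singular vector,
$$
\Big\|M\Big(y-\sum_jf^{(j)}\Big)\Big\|\le s_N\|y\|+L^{-3}\le3L^{-3}.
$$
Every subcontroller except possibly $j$ knows $f^{(j)}$. We modify it to a vector $g^{(j)}$ whose entry $j$ is public.
\begin{itemize}
\item If $|y_j|\ge L^{-7}\|y\|$, let $g^{(j)}=f^{(j)}-(f^{(j)}_j/y_j)\,y$. Its entry $j$ is zero.
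\item Otherwise, $L^7(y-y_je_j)/\|y\|$ is a carrier for $j$ of length at least $L^7/2$. Use it to send $f^{(j)}_j/(2L^2)$. Let $g^{(j)}$ be $f^{(j)}$ with entry $j$ replaced by its public estimate.
\end{itemize}
In both cases, $\|M(g^{(j)}-f^{(j)})\|\le4L^{-4}$ and $\|g^{(j)}\|\le4L^9$. Each subcontroller knows its own entry of
$$
v=L^3\Big(y-\sum_jg^{(j)}\Big),
$$
and this vector satisfies $\|Mv\|\le4$ and $\|v\|\ge L^3\|y\|/2$. Apply $v$, observe the next state $v+w$, and set $y'=(v+w)/(2L)$. Then $y'$ is public, satisfies~\eqref{eq:inv}, and has $\|y'\|\ge L\|y\|$.

A round takes at most $N+1$ steps, and~\eqref{eq:inv} forces $\|y\|\le a^2$. After $O(\log a/\log L)=O(\log L)$ rounds, we therefore reach $s_N\|y\|\ge L^{-3}/2$. Let the columns of $V$ be $y$ and an orthonormal basis of its orthogonal complement. Then $\|MV\|\le2$, and the product of the singular values of $MV$ is $\|y\|\,s_1\cdots s_N\ge L^{-2N-1}/2$. The smallest of them is thus at least $L^{-2N-2}$ for large $a$, as Step~2 requires.

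\end{document}
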